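# An elementary convergence proof for a smoothing Newton method for the monotone second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, He, Dong, Fang and Zhou (2013) analysed a smoothing Newton method for the second-order cone complementarity problem with a continuously differentiable monotone map. Their main theorem states that the residual tends to zero, that each accumulation point solves the problem, and that the iterates are bounded when the solution set is nonempty and bounded. We give a short self-contained proof for the same algorithm under the same hypotheses. One inner-product inequality replaces both the coerciveness theorem and the mountain pass argument of the original proof. We also reprove their quadratic convergence theorem without quoting any result on semismoothness. As in the original, this part assumes an accumulation point at which all generalized Jacobians are nonsingular and near which the derivative of the map is Lipschitz.

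**Keywords:** second-order cone, monotone complementarity problem, smoothing Newton method, bounded iterates, quadratic convergence

**MSC 2020:** 90C33, 90C30, 65K15

## 1. Introduction

Write $\mathcal K^m:=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}: x_1\ge\|\bar x\|\}$ for the second-order cone of dimension $m\ge1$, and fix a product $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}\subset\mathbb R^n$. Given $F\colon\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a point of the set

$$S:=\{(x,y)\in\mathcal K\times\mathcal K:\ \langle x,y\rangle=0,\ y=F(x)\}.\tag{1.1}$$

Throughout, $F$ is continuously differentiable and *monotone*, that is,

$$\langle x-p,\,F(x)-F(p)\rangle\ge0\qquad\text{for all }x,p\in\mathbb R^n .$$

Tang, He, Dong, Fang and Zhou [21] adapted the smoothing Newton method of Qi, Sun and Zhou [19] to this problem. Their main result, [21, Theorem 4.2], says that the residual decreases to zero, that accumulation points are solutions, and that the iterates are bounded if $S$ is nonempty and bounded. Under two further assumptions at an accumulation point (Assumption 4.2 below), [21, Theorem 4.5] gives a quadratic rate.

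The difficulty in the main theorem is to bound the iterates, and this has to be done twice. While the smoothing parameter stays away from zero, [21] uses a coerciveness theorem whose proof is referred to Huang and Ni [16]. When the parameter tends to zero, it appeals to the mountain pass theorem and to an argument given in [14] for the nonnegative orthant. In addition, the invertibility of the Newton matrix is drawn from [8] and [22], and the local rate from [2], [18] and [20].

Other routes to boundedness are known for related methods. Hayashi, Yamashita and Fukushima [10] and Hayashi [9] use weakly univalent functions, whose theory rests on the topological degree (see [6]). Burke and Xu [1] use a strictly feasible point. To obtain such a point from the boundedness of $S$ takes a separate theorem; see He and Ng [11]. The algorithms of [13] and [15] need only a nonempty solution set, but they differ from the algorithm of [21].

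We prove both theorems of [21] using only calculus, linear algebra and the spectral decomposition recalled in Section 2. The simplifications are these.

(a) A single inequality, (4.1), contains a free test point $p$. The choice $p=0$ gives the first bound on the iterates.

(b) Dividing the same inequality by the norm of the iterate shows that a direction of escape would translate $S$ into itself. This gives the second bound, with no mountain pass theorem, degree theory or strictly feasible point.

(c) Invertibility of the Newton matrix follows from the identity behind (4.1). The Jacobian is never computed.

(d) For the local rate, a closed formula reduces the nonsmoothness to Euler's identity for homogeneous functions.

The theorems belong to [21], and the individual devices are known. The shift in Lemma 2.1 is standard for the Chen–Harker–Kanzow–Smale smoothing function [12], [16], and has recently been used in [5]. The combinations $x\cos\mu+y\sin\mu$ and $x\sin\mu+y\cos\mu$ already appear in [21], and our Theorem 3.1 shortens the argument given there. Step (b) combines a recession argument of the kind used by Crouzeix [4] with Minty's device [17]. The treatment of the line search and the final Newton estimate follow [19] and [21]. Our contribution is the route through (4.1), which makes the outside results unnecessary.

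Section 2 treats the smoothing function, and Section 3 states the algorithm and shows that it is well defined. Section 4 contains the convergence proofs, and Section 5 some closing comments. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and a tuple of vectors is read as one column.

## 2. Preliminaries and the smoothing function

We recall the Jordan algebra notation (see [8]), first for one cone $\mathcal K^m$. For $x=(x_1,\bar x)$ put

$$L_x:=\begin{pmatrix}x_1&\bar x^{\mathrm T}\\ \bar x&x_1I\end{pmatrix},\qquad x\circ y:=L_xy=L_yx,\qquad x^2:=x\circ x,\qquad \mathbf e:=(1,0,\dots,0).$$

The eigenvalues of the symmetric matrix $L_x$ are at least $x_1-\|\bar x\|$, so $L_x$ is positive definite for $x\in\operatorname{int}\mathcal K^m$. Every $q=(q_1,\bar q)$ has a spectral decomposition

$$q=\lambda_+\mathbf e_++\lambda_-\mathbf e_-,\qquad\lambda_\pm=q_1\pm\|\bar q\|,\qquad\mathbf e_\pm=\tfrac12(1,\pm\kappa),$$

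where $\kappa$ is a unit vector with $\bar q=\|\bar q\|\kappa$. (For $m=1$, omit $\bar q$ and $\kappa$.) For $\mu\in\mathbb R$, the element of $\mathcal K^m$ whose square is $q^2+4\mu^2\mathbf e$ is

$$G(\mu,q):=\sqrt{q^2+4\mu^2\mathbf e}=\rho_+\mathbf e_++\rho_-\mathbf e_-,\qquad\rho_\pm:=\sqrt{\lambda_\pm^2+4\mu^2}.\tag{2.1}$$

It is convenient to express the usual closed form of this root (cf. [8]) through the complex-valued polynomial

$$P(\mu,q):=(q_1+2\mathrm i\mu)^2-\|\bar q\|^2=(\lambda_++2\mathrm i\mu)(\lambda_-+2\mathrm i\mu).$$

We have $\rho_+\rho_-=|P|$, $\rho_+^2+\rho_-^2=2\|q\|^2+8\mu^2$ and $\rho_+^2-\rho_-^2=4q_1\|\bar q\|$. Hence, for $(\mu,q)\ne0$,

$$G(\mu,q)=\Big(\rho,\ \frac{q_1\bar q}{\rho}\Big),\qquad\rho:=\frac{\rho_++\rho_-}2=\sqrt{\frac{\|q\|^2+4\mu^2+|P|}{2}}.\tag{2.2}$$

For $\mu>0$ we have $P\neq0$, so $G$ is infinitely differentiable there.

On the product $\mathcal K$, the objects $\circ$, $L_x$, $\mathbf e$ and $G$ are defined block by block. Then $\langle x\circ y,\mathbf e\rangle=\langle x,y\rangle$ and $\langle\mathbf e,\mathbf e\rangle=r$. The cone $\mathcal K$ is closed and convex, and $\langle x,y\rangle\ge0$ for $x,y\in\mathcal K$ by the Cauchy–Schwarz inequality.

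From now on we abbreviate

$$z=(\mu,x,y),\qquad w=(x,y),\qquad c=\cos\mu,\qquad s=\sin\mu .$$

The smoothing function of [21] is

$$\varphi(z):=(c+s)(x+y)-G\big(\mu,(c-s)(x-y)\big).\tag{2.3}$$

We study it through the identity

$$\langle cx+sy,\ sx+cy\rangle=\langle x,y\rangle+cs\|w\|^2\tag{2.4}$$

and the shifted vectors

$$a:=cx+sy-\tfrac12\varphi(z),\qquad b:=sx+cy-\tfrac12\varphi(z).\tag{2.5}$$

**Lemma 2.1.** *If $\mu>0$, then $a,b\in\operatorname{int}\mathcal K$, the matrices $L_a$ and $L_b$ commute, and $a\circ b=\mu^2\mathbf e$. In particular, $\langle a,b\rangle=r\mu^2$.*

*Proof.* It is enough to treat one block. With $q=(c-s)(x-y)$ and $G=G(\mu,q)$, the definitions give $a=\frac12(G+q)$ and $b=\frac12(G-q)$. Thus $4a\circ b=G^2-q^2=4\mu^2\mathbf e$. Since $\rho_\pm>|\lambda_\pm|$, both $a$ and $b$ are combinations of $\mathbf e_+$ and $\mathbf e_-$ with positive coefficients, so they are interior points of the cone. Finally, $L_a$ and $L_b$ commute because $L_{\mathbf e_-}=I-L_{\mathbf e_+}$. $\square$

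## 3. Description of the algorithm

For $z\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ let

$$H(z):=\big(\mu,\ F(x)-y,\ \varphi(z)\big),\qquad\Psi(z):=\|H(z)\|^2 .\tag{3.1}$$

On the open set $D:=\{z:0<\mu<\pi/2\}$, the map $H$ is continuously differentiable and $cs>0$.

**Theorem 3.1.** *The matrix $H'(z)$ is invertible for every $z\in D$.*

*Proof.* Let $H'(z)\dot z=0$, where $\dot z=(\dot\mu,\dot x,\dot y)$, and let a dot denote the derivative at $z$ in the direction $\dot z$. Then $\dot\mu=0$, $\dot y=F'(x)\dot x$ and $\dot\varphi=0$. Differentiating (2.5) and $a\circ b=\mu^2\mathbf e$ gives

$$\dot a=c\dot x+s\dot y,\qquad\dot b=s\dot x+c\dot y,\qquad L_b\dot a+L_a\dot b=0 .$$

By Lemma 2.1, $L_a^{-1}L_b$ is a product of commuting symmetric positive definite matrices, so it is positive definite. With (2.4) we get

$$0\ge-\langle\dot a,L_a^{-1}L_b\dot a\rangle=\langle\dot a,\dot b\rangle=\langle\dot x,F'(x)\dot x\rangle+cs\|(\dot x,\dot y)\|^2 .$$

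Monotonicity of $F$ gives $\langle\dot x,F'(x)\dot x\rangle\ge0$. Therefore $\dot z=0$. $\square$

**Algorithm 3.1** (Tang, He, Dong, Fang and Zhou [21]).

*Step 0.* Fix $\delta,\sigma\in(0,1)$ and any $z^0=(\mu_0,x^0,y^0)\in D$. Fix $\tau\in(0,1)$ with $\mu_0\tau<1/2$ and $\tau\|H(z^0)\|<1$. Define

$$\eta:=\sigma(1-2\mu_0\tau)\in(0,1),\qquad\theta(z):=\mu_0\tau\min\{1,\|H(z)\|\}\,\|H(z)\| .$$

Then repeat Steps 1–3 for $k=0,1,2,\dots$

*Step 1.* Compute $\Delta(z^k)$, where for $z\in D$ the vector $\Delta(z)$ is the solution of

$$H'(z)\Delta(z)=-H(z)+(\theta(z),0,0).\tag{3.2}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that $z=z^k$ satisfies

$$\Psi(z+\alpha\Delta(z))\le(1-\eta\alpha)\Psi(z).\tag{3.3}$$

*Step 3.* The next iterate is $z^{k+1}:=z^k+\alpha_k\Delta(z^k)$.

In [21] the vector $(\theta(z^k),0,0)$ is written $\beta_k\|H(z^k)\|\bar z$. We have left out the stopping test $\|H(z^k)\|\le\varepsilon$, which only truncates the sequence. By Theorem 4.2 (i), it is met after finitely many steps for every $\varepsilon>0$.

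**Lemma 3.2.**

(i) *For each $z^*\in D$ there is an $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that (3.3) holds for all $z$ near $z^*$.*

(ii) *Algorithm 3.1 generates an infinite sequence in $D$, along which $\|H\|$ decreases strictly and*

$$0<\theta(z^k)\le\mu_k\le\mu_0 .\tag{3.4}$$

*Proof.* (i) On $D$ we have $0<\mu\le\|H(z)\|$ and $\theta(z)\le\mu_0\tau\|H(z)\|$. So (3.2) gives

$$\Psi'(z)\Delta(z)=-2\Psi(z)+2\mu\theta(z)\le-2(1-\mu_0\tau)\Psi(z)<-\eta\Psi(z).$$

Hence, for a small enough $\alpha=\delta^l$, the point $z^*+\alpha\Delta(z^*)$ lies in $D$ and (3.3) is strict at $z^*$. It remains true nearby, because $\Psi$ and $\Delta$ are continuous on $D$.

(ii) For $k=0$, (3.4) follows from $\tau\|H(z^0)\|<1$. If it holds for $k$, then $z^k\in D$, so $z^{k+1}$ exists by Theorem 3.1 and (i). By (3.3), $\|H(z^{k+1})\|<\|H(z^k)\|$, and thus $\theta(z^{k+1})\le\theta(z^k)$. The first row of (3.2) gives

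$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\theta(z^k)\in[\theta(z^k),\mu_k].$$

In particular $\mu_{k+1}>0$, so $\theta(z^{k+1})>0$, and (3.4) holds for $k+1$. $\square$

## 4. Convergence analysis

Both bounds on the iterates come from the next inequality.

**Lemma 4.1.** *For all $z\in D$ and all $p\in\mathbb R^n$,*

$$cs\|w\|^2+\langle x,F(p)\rangle+\langle y,p\rangle\ \le\ r\mu^2+\langle p,F(p)\rangle+\|H(z)\|\,\big(2\|w\|+\|p\|\big).\tag{4.1}$$

*Proof.* Expand $\langle a,b\rangle=r\mu^2$ by (2.4) and (2.5). Since $c+s\le\sqrt2$ and $\|x+y\|\le\sqrt2\|w\|$,

$$\begin{aligned}r\mu^2&=\langle x,y\rangle+cs\|w\|^2-\tfrac12(c+s)\langle\varphi(z),x+y\rangle+\tfrac14\|\varphi(z)\|^2\\&\ge\langle x,y\rangle+cs\|w\|^2-\|H(z)\|\,\|w\| .\end{aligned}$$

By monotonicity,

$$\langle x-p,\ y-F(p)\rangle\ge\langle x-p,\ y-F(x)\rangle\ge-\|H(z)\|\,(\|w\|+\|p\|).$$

When the two inequalities are added, the terms $\langle x,y\rangle$ cancel and (4.1) remains. $\square$

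**Assumption 4.1.** The set $S$ in (1.1) is nonempty and bounded.

**Theorem 4.2** (Global convergence; [21, Theorem 4.2]). *For a continuously differentiable monotone map $F$, the iterates $z^k=(\mu_k,x^k,y^k)$ of Algorithm 3.1 have these properties.*

(i) *The residual $\|H(z^k)\|$ decreases to $0$.*

(ii) *The parameter $\mu_k$ tends to $0$. Under Assumption 4.1, the sequence $\{z^k\}$ is bounded.*

(iii) *Each accumulation point of $\{z^k\}$ has the form $(0,x^*,y^*)$ with $(x^*,y^*)\in S$.*

*Proof.* (i) By Lemma 3.2 (ii), $\|H(z^k)\|$ decreases to some $h\ge0$. Suppose that $h>0$. By (3.4), all $\mu_k$ lie in a compact subinterval of $(0,\pi/2)$, on which $cs\ge\gamma$ for some $\gamma>0$. Inequality (4.1) with $p=0$ gives

$$\gamma\|w^k\|^2\le r\mu_0^2+\big(\|F(0)\|+2\|H(z^0)\|\big)\|w^k\| .$$

So $\{z^k\}$ is bounded and has an accumulation point in $D$. By Lemma 3.2 (i), there is an $\alpha>0$ with $\alpha_k\ge\alpha$ for infinitely many $k$. For these $k$ we have $\Psi(z^{k+1})\le(1-\eta\alpha)\Psi(z^k)$. In the limit $h^2\le(1-\eta\alpha)h^2$, a contradiction.

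(ii) By (i), $\mu_k\to0$ and $\varphi(z^k)\to0$. Hence the vectors (2.5) at $z^k$ satisfy

$$(a^k,b^k)\in\mathcal K\times\mathcal K,\qquad(a^k,b^k)=w^k+o(1+\|w^k\|).\tag{4.2}$$

Suppose that $\{w^k\}$ is unbounded. Along a subsequence, $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to(u,v)\neq0$. By (4.2), $u,v\in\mathcal K$. Apply (4.1) at $z^k$ with $p$ fixed, drop its nonnegative first term, divide by $\|w^k\|$ and pass to the limit. This gives

$$\langle u,F(p)\rangle+\langle v,p\rangle\le0\qquad\text{for all }p\in\mathbb R^n .\tag{4.3}$$

Take any $(x,y)\in S$ and put $(\hat x,\hat y):=(x+u,\,y+v)\in\mathcal K\times\mathcal K$. Since $\langle x,y\rangle=0$ and $y=F(x)$, monotonicity and (4.3) give, for every $p$,

$$\begin{aligned}\langle\hat x-p,\ \hat y-F(p)\rangle&=\langle\hat x,\hat y\rangle+\langle x-p,\ F(x)-F(p)\rangle-\big[\langle u,F(p)\rangle+\langle v,p\rangle\big]\\&\ge\langle\hat x,\hat y\rangle\ge0 .\end{aligned}$$

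The choice $p=\hat x$ shows that $\langle\hat x,\hat y\rangle=0$. Next choose $p=\hat x+td$ with $d:=\hat y-F(\hat x)$ and $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $-\|d\|^2\ge0$, so $\hat y=F(\hat x)$. Thus $(\hat x,\hat y)\in S$, and we have shown that

$$S+(u,v)\subset S .$$

As $(u,v)\ne0$, the set $S$ is empty or unbounded, contrary to Assumption 4.1.

(iii) Let $w^k\to(x^*,y^*)$ along a subsequence. By (4.2), $(a^k,b^k)$ has the same limit. Hence $x^*,y^*\in\mathcal K$ and $\langle x^*,y^*\rangle=\lim r\mu_k^2=0$. By (i), $F(x^k)-y^k\to0$, so $y^*=F(x^*)$. $\square$

The rate of convergence depends on an expansion of $H$ at points with $\mu=0$. It could be deduced from the strong semismoothness theorem of Chen, Sun and Sun [2], but (2.2) gives a direct proof. Rule (3) below is the usual composition rule (cf. [7]).

**Lemma 4.3.** *Let $z^*=(0,x^*,y^*)$, and let $F'$ be Lipschitz near $x^*$. Then $H$ is Lipschitz near $z^*$, and*

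$$H(z)-H(z^*)-H'(z)(z-z^*)=O(\|z-z^*\|^2)\qquad\text{as }z\to z^*,\ z\in D.\tag{4.4}$$

*Proof.* For a map $g$ and a base point $\zeta^*$, put

$$R_g(\zeta):=g(\zeta)-g(\zeta^*)-g'(\zeta)(\zeta-\zeta^*).$$

Call $g$ *good* at $\zeta^*$ if it is Lipschitz near $\zeta^*$ and $R_g(\zeta)=O(\|\zeta-\zeta^*\|^2)$. We require this estimate only at the arguments $\zeta$ that arise from points $z\in D$. There $\mu>0$ and $P\ne0$, so all derivatives used below exist. Goodness can be checked componentwise, and three rules apply.

(1) If $g'$ is Lipschitz near $\zeta^*$, then $g$ is good at $\zeta^*$, by Taylor's formula.

(2) If $g$ is Lipschitz and positively homogeneous of degree one, then $g$ is good at $0$. Indeed, Euler's identity $g'(\zeta)\zeta=g(\zeta)$ says that $R_g=0$.

(3) If $g$ is good at $\zeta^*$ and $f$ is good at $g(\zeta^*)$, then $f(g(\cdot))$ is good at $\zeta^*$. Indeed, its remainder equals $R_f(g(\zeta))+f'(g(\zeta))R_g(\zeta)$, and $f$ and $g$ are Lipschitz near their base points.

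By (1) and (2), the modulus on $\mathbb C=\mathbb R^2$ is good at every point. Now consider one block of $G$. Away from the origin, (2.2) expresses it as a smooth function of $(\mu,q,|P(\mu,q)|)$, so it is good there by (1) and (3). In particular it is Lipschitz on the unit sphere. Being positively homogeneous of degree one, it is then Lipschitz everywhere, and it is good at the origin by (2). Finally, (1) and (3) applied to (2.3) and (3.1) show that $H$ is good at $z^*$. $\square$

Recall that Clarke's generalized Jacobian $\partial H(z^*)$ is the convex hull of the limits of $H'(z)$ as $z\to z^*$ through points of differentiability [3].

**Assumption 4.2.** The derivative $F'$ is Lipschitz near $x^*$, and $\partial H(z^*)$ contains no singular matrix.

**Theorem 4.4** (Quadratic convergence; [21, Theorem 4.5]). *Let $F$ be continuously differentiable and monotone, and let the iterates of Algorithm 3.1 have an accumulation point $z^*=(0,x^*,y^*)$ that satisfies Assumption 4.2. Then*

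(a) *$\alpha_k=1$ for all large $k$;*

(b) *the whole sequence converges to $z^*$, with $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$ and $\mu_{k+1}=O(\mu_k^2)$.*

*Proof.* Let $z\to z^*$ in $D$, and write $t:=\|z-z^*\|$. By Lemma 4.3, $H$ is Lipschitz near $z^*$. Hence $H(z^*)=0$ by Theorem 4.2 (i), $\|H(z)\|=O(t)$, and $H'(z)$ is bounded. Every limit point of $H'(z)$ lies in $\partial H(z^*)$ and is invertible, so $H'(z)^{-1}$ is bounded too. Now (4.4) gives

$$z-z^*=H'(z)^{-1}H(z)+O(t^2),$$

and in particular $t=O(\|H(z)\|)$. Since $\theta(z)\le\mu_0\tau\|H(z)\|^2=O(t^2)$, equation (3.2) yields

$$\|z+\Delta(z)-z^*\|=O(t^2),\qquad\|H(z+\Delta(z))\|=O(t^2)=O(\|H(z)\|^2).\tag{4.5}$$

So there is a ball $B$ centred at $z^*$ such that every $z\in B\cap D$ satisfies (3.3) with $\alpha=1$, and also $\|z+\Delta(z)-z^*\|\le t/2$. All iterates lie in $D$, and some iterate lies in $B$. From then on $\alpha_k=1$, and the iterates stay in $B$ and converge to $z^*$. By (4.5), the rate is quadratic.

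For large $k$, the full step gives $\mu_{k+1}=\theta(z^k)=\mu_0\tau\|H(z^k)\|^2$. By (4.5), $\|H(z^k)\|=O(\|H(z^{k-1})\|^2)=O(\mu_k)$. Therefore $\mu_{k+1}=O(\mu_k^2)$. $\square$

## 5. Conclusions

We have reproved the global and local convergence theorems of [21] under their original hypotheses, directly for any product of second-order cones. The two bounds on the iterates, which previously needed separate outside results, both follow from adding the monotonicity inequality to the identity $\langle a,b\rangle=r\mu^2$.

The argument relies on the monotonicity of $F$, which [21] also assumes. It does not replace the topological arguments of [9] and [14] for the wider classes of $P_0$-functions treated there. Since the algorithm is unchanged, we refer to [21, Section 5] for numerical experiments.
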